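# Hashed Gibbs Noise: From Scores to Samples in Logarithmically Many Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, drawing one sample from a general $d$-dimensional distribution takes about $\sqrt d$ evaluations of a learned score, and this rate is optimal. The Energy-Tweedie identity makes scores available for any Gibbs noise, which raises the question of whether another noise can do better. We show that it can do exponentially better. We construct a data-independent family of Gibbs noises whose matched kernel scores are strictly proper. With this family, any Gaussian-smoothed distribution with bounded second moment can be sampled using $O(\log d)$ expected evaluations of a score estimate with inverse-polynomial mean squared error. Two parallel rounds also suffice. So does a single score evaluation after padding the data to dimension $\widetilde O(d)$, or a single batch of draws from a posterior model trained with the matched scoring rule. In contrast, every family with convex potentials needs $\widetilde\Omega(\sqrt d)$ evaluations. These results concern the number of evaluations; we do not claim that the new scores can be learned efficiently.

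## 1 Introduction

The cost of a score-based sampler is measured by how often it evaluates the learned score. For Gaussian noise this cost is now known. Xun and Price [2] proved that $\widetilde\Omega(\sqrt d)$ evaluations are necessary at inverse-polynomial accuracy, and Chen et al. [3] and Wang and Zhang [4] matched this bound. Even with polynomially many evaluations in parallel, $\widetilde\Omega(d^{1/3})$ rounds are needed [5]. The Energy-Tweedie identity of Leban [1] turns the noise law into a design variable: each noise potential comes with a score identity and a matched scoring rule, and the noise parameters can be chosen at sampling time. The experiments in [1] indicate that this choice matters. We ask how much it can matter, and find that it changes the worst-case cost from polynomial to logarithmic. Our contributions are:

- **A noise whose score is a linear sketch.** We construct proper Gibbs potentials for which one score evaluation returns many prescribed linear measurements of a randomly reweighted data distribution (Prop. 3).
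- **Logarithmic sampling.** These measurements yield a sample, accurate in total variation, after $O(\log d)$ expected evaluations or two parallel rounds (Thm. 6).
- **One-step generation.** One score evaluation suffices after padding (Cor. 7). Without padding, one denoising step suffices for a posterior model with small regret under the matched scoring rule (Cor. 8).
- **The role of convexity.** No family of convex potentials beats $\sqrt d$ by more than logarithmic factors (Thm. 9). This covers all generalized Gaussians with $\beta\ge1$, along any adaptively chosen parameter path.

## 2 Background

### 2.1 Gibbs Noise, Kernel Scores, and the Energy-Tweedie Identity

A noise potential is an even function $\mathcal E\ge0$ with $\mathcal E(0)=0$ and $e^{-\mathcal E}$ integrable. Let $X\sim p$ and $U\sim q\propto e^{-\mathcal E}$ be independent, and let $Y=X+U$ have density $m$ and score $s=\nabla\log m$. The matched kernel score is
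$$S_{\mathcal E}(P,y)=\mathbb E_{X\sim P}\,\mathcal E(y-X)-\tfrac12\mathbb E_{X,X'\sim P}\,\mathcal E(X-X').$$
The Energy-Tweedie identity [1] reads
$$s(y)=-\mathbb E[\nabla\mathcal E(y-X)\mid Y=y]=-\nabla_y^{\rm PD}S_{\mathcal E}\big(P(X\mid Y=y),y\big),\tag{1}$$
where $\nabla^{\rm PD}$ holds the posterior fixed.

The *regret* of a forecast $P'$ under the true law $P$ is $\mathbb E_{X\sim P}[S_{\mathcal E}(P',X)-S_{\mathcal E}(P,X)]$. It is linear in $\mathcal E$. We use three standard facts about it, for laws with finite second moment [9, 10].

- It is nonnegative if $\mathcal E$ is conditionally negative definite (CND).
- For $\mathcal E(u)=\|u\|$, it vanishes only when $P'=P$.
- If $f$ is real, continuous and positive definite, then $f(0)-f$ is CND. Its regret is half the squared maximum mean discrepancy (MMD) for the kernel $f(x-x')$.

### 2.2 Counting Score Evaluations

For $R\ge1$, let $\mathcal P(d,R)$ be the set of laws
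$$p=p_0*\mathcal N(0,I_d),\qquad \mathbb E_{p_0}\|X_0\|^2\le R^2d .$$
Up to rescaling, this is the class treated in [3]: arbitrary data with bounded second moment, stopped early at relative noise level $1/R$. It contains the hard instances of [2].

A *noise family* is a collection $(q_\eta)$ together with a training distribution $\varpi$ on the parameter $\eta$. Write $m_\eta=p*q_\eta$ and $s_\eta=\nabla\log m_\eta$. An estimate $\hat s$ is *$\varepsilon$-accurate* if
$$\mathbb E_{\eta\sim\varpi}\,\mathrm{err}(\eta)\le\varepsilon^2,\qquad \mathrm{err}(\eta)=\mathbb E_{Y\sim m_\eta}\|\hat s(Y,\eta)-s_\eta(Y)\|^2.\tag{2}$$
By Eq. 1, this bounds the excess loss of denoising score matching [11] with regression target $-\nabla\mathcal E_\eta(U)$, called ET-DSM in [1]. We assume nothing else about $\hat s$. A sampler sees $p$ only by evaluating $\hat s$ at pairs $(y,\eta)$ of its choice. Running time counts real arithmetic operations.

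## 3 Hashed Gibbs Noise

Fix a sufficiently large prime $Q$ such that the ambient dimension and $\mathbb E\|X\|^2$ are at most $Q^{1/10}$. Set
$$a=Q^{-1/2},\qquad\kappa=Q^{-500},\qquad\lambda=\kappa^8.$$
All implied constants are absolute, and no exponent has been optimized.

Split the coordinates into three sets: $F$ holds those already sampled, $A$ holds the $n$ coordinates being sampled, and $B$ is a *register* in which the score will report its measurements.

Given an invertible matrix $M$ over $\mathbb F_Q$, the *depth* of $k\in\mathbb F_Q^n$ is the number of leading zeros of $Mk$. Define
$$H_j=\{k:\operatorname{depth}(k)\ge j\},\qquad\Psi(k)=Q^{\operatorname{depth}(k)}.$$
Each $H_j$ is a subspace of codimension $j$. Hence the average $\bar\Psi$ of $\Psi$ is at most $n+1$.

To extend functions from $\mathbb F_Q^n$ to $\mathbb R^n$, let $\vartheta$ be a product of cubic B-splines, scaled to have support $[-\frac12,\frac12]^n$ and $\vartheta(0)=1$. Put
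$$[G](v)=\sum_{k\in\mathbb Z^n}G(k\bmod Q)\,\vartheta(v/a-k).$$

**Definition 1 (Hashed potential).** Let $\eta$ consist of the partition, the matrix $M$, and positive definite functions $G_l:\mathbb F_Q^n\to\mathbb C$ with $G_l(0)\le Q^{50}$, one for each $l\in B$. Define
$$\begin{aligned}\mathcal E_\eta(u)={}&\lambda\|u\|+\frac1\lambda\Big(\|u_F\|^2+\sum_{l\in A}\sin^2\frac{\pi u_l}a\Big)+\log Q\sum_{j=1}^n\big(1-[\mathbf 1_{H_j}](u_A)\big)\\&+\kappa\sum_{l\in B}\operatorname{Re}\big(G_l(0)-[G_l](u_A)\,e^{i\kappa u_l}\big).\end{aligned}\tag{3}$$

The first term is a broad Laplace envelope. The second pins $u_F$ near zero and $u_A$ near the grid $a\mathbb Z^n$. The third weights the grid by $\Psi$. The fourth hardly changes the noise law, but it determines the register coordinates of the score.

For a single coordinate $A=\{l\}$ we also use the potential
$$\mathcal E_\eta(u)=\lambda\|u\|+\|u_F\|^2/\lambda+\kappa|u_l|.\tag{4}$$

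**Proposition 2 (Propriety and Size).** Eqs. 3 and 4 define noise potentials whose matched kernel scores are strictly proper on laws with finite second moment. Both $\mathbb E\|U\|^2$ and $\mathbb E\|\nabla\mathcal E_\eta(U)\|^2$ are at most $Q^{O(1)}$.

Write $p_F$ for the marginal of $X_F$, and $p(\cdot\mid x_F)$ for the conditional density of $X_A$. Define
$$\pi_y(k)\propto\sum_{k'\in\mathbb Z^n:\ k'\equiv k}p(y_A-ak'\mid y_F),\qquad\mu_y=\pi_y\Psi,\qquad Z_y=\sum_k\mu_y(k)\ge1,$$
where $\pi_y$ is normalized to be a probability vector on $\mathbb F_Q^n$. We abbreviate $\mu_y(g)=\sum_k\mu_y(k)g(k)$. The vector $\mu_y/Z_y$ is a discretized denoising posterior.

A *test function* is a sum $\sum_tc_t\mathbf 1_{H_{j_t}}\chi_t$ of at most $Q^{50}$ terms, where the $\chi_t$ are characters of $\mathbb F_Q^n$ and $\sum_t|c_t|\le Q^{50}$. Finally, let $\ell$ denote the density proportional to $e^{-\lambda\|\cdot\|}$, in any dimension, and put
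$$\nu(y)=p_F(y_F)\,\ell(y_{A\cup B}).$$

**Proposition 3 (The Score Is a Linear Sketch).** Let $|B|\ge16$ and $r=\lfloor|B|/8\rfloor-1$, so that $r\ge|B|/24$. Given $M$ and test functions $g_1,\dots,g_r$, one can choose the $G_l$ so that the following holds for $y\sim\nu$, outside an event of probability $Q^{-100}+Q^{2500}\,\mathrm{err}(\eta)$. If $Z_y\le Q^2$, then
$$\boxed{\ \hat s(y,\eta)\ \text{ yields }\ \mu_y(g_1),\dots,\mu_y(g_r),\ \text{ each to within }Q^{-10}.\ }$$
The decoding takes time $Q^{O(1)}$.

**Proposition 4 (One Coordinate).** Take the potential in Eq. 4. Independently draw $y_F\sim p_F$, $y_B\sim\ell$, and $y_l$ uniform on a fixed interval of length $1/Q$ inside $[-2\sqrt Q,2\sqrt Q]$. Outside an event of probability $Q^{-100}+Q^{2500}\,\mathrm{err}(\eta)$,
$$\Big|\tfrac12\big(1-\hat s_l(y,\eta)/\kappa\big)-\mathbb P(X_l\le y_l\mid X_F=y_F)\Big|\le Q^{-10}.$$

The three propositions are proved in App. A.1.

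The growth rate of $\Psi$ serves two purposes. Since $\bar\Psi\le n+1$, the noisy marginal is at least about $\nu/(n+1)$. Average accuracy therefore carries over to query points that the sampler can draw without knowing $p$. At the same time, an atom of exponentially small probability $\pi$ is lifted to weight about $v$ with probability about $\pi/v$. A few atoms thus become visible, and they are selected in proportion to their probabilities.

## 4 The Sampling Theorem

We now extract one of these visible atoms. For $0\le j\le n-20$ and $b\in\mathbb F_Q^{20}$ with $b_1\ne0$, the corresponding *bucket* is the set of $k$ for which $Mk$ starts with $j$ zeros followed by $b$. The buckets are disjoint. Let $N_0$ be their number, and set
$$\theta=Q^{-4},\qquad N=\lceil\theta N_0/100\rceil,\qquad L=\lceil C_0\log Q\rceil,\qquad\delta=Q^{-1/6},$$
where $C_0$ is a large absolute constant.

**Algorithm 1 (Sampling $x_A$ given $x_F$).**

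1. Draw $M$ uniformly. Set $y_F=x_F$ and draw $y_{A\cup B}\sim\ell$.
2. Make up to $L$ independent attempts, stopping at the first acceptance. If none is accepted, output $0$.
   - *Probe.* For $i\le N$, draw a uniform bucket $V_i$, a uniform $\tau_i\in(1/Q,1]$, and uniform signs $\sigma_{si}$ for $s\le L$.
   - *Sketch.* Measure $\mu_y(g_s)$, where $g_s=\sum_i\sigma_{si}\tau_i^{-1}\mathbf 1_{V_i}$. Add an independent uniform dither from $[-Q^{-5},Q^{-5}]$, and call the result $T_s$.
   - *Select.* Let $\hat\imath$ maximize $\hat w_i=L^{-1}\sum_s\sigma_{si}T_s$. Accept if $\hat w_{\hat\imath}\ge\theta$ and $L^{-1}\sum_sT_s^2\le64\theta^2$.
3. *Read.* For each $l\in A$, measure $\mu_y(\mathbf 1_{V_{\hat\imath}}\chi_l)$, where $\chi_l(k)=e^{2\pi ik_l/Q}$. Round its argument to $2\pi k_l^*/Q$.
4. Output the point of $[-\sqrt Q/2,\sqrt Q/2)^n$ congruent to $y_A-ak^*$ modulo $\sqrt Q$.

Step 3 also has a *nonadaptive* form. For each binary digit $f(k)$ of each coordinate of $k$, measure all the $\mu_y(g_sf)$ in advance. Then set $f(k^*)=1$ exactly when $L^{-1}\sum_s\sigma_{s\hat\imath}\,\mu_y(g_sf)>2\theta/5$.

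**Lemma 5 (Sampling from the Sketch).** Let $n\ge160$. Let $\pi$ be a probability vector on $\mathbb F_Q^n$ that puts mass at least $1-\delta$ on atoms with probabilities in $[Q^{-7n/8},Q^{-n/2}]$. Draw $z\in\mathbb F_Q^n$ and $M$ uniformly and independently. Run Steps 2 and 3, with either readout, on $\mu(k)=\pi(z-k)\Psi(k)$. Allow every measurement an arbitrary error of at most $Q^{-10}$, fixed before the dithers are drawn.

Then the law of $z-k^*$ is within total variation $O(\delta)$ of $\pi$, and the expected number of attempts is $O(1)$.

The full sampler applies Algorithm 1 to half of the unsampled coordinates, with the other half as the register, and repeats. When fewer than 320 coordinates remain, it samples them one at a time by bisection, using Prop. 4.

**Theorem 6 (Logarithmic Sampling).** There is an absolute constant $C$ with the following property. For all $d,R\ge1$ and $\alpha\in(0,1/2)$, there are a Gibbs noise family with strictly proper matched kernel scores and a sampler running in time $\operatorname{poly}(dR/\alpha)$. For every $p\in\mathcal P(d,R)$ and every $(\alpha/dR)^C$-accurate score estimate, the output law $\hat p$ satisfies
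$$\boxed{\ \mathrm{TV}(\hat p,p)\le\alpha,\qquad\mathbb E[\text{number of evaluations}]\le C\log(dR/\alpha).\ }$$
Every run uses at most $C\log^2(dR/\alpha)$ evaluations. A variant of the family and sampler attains the same accuracy in two rounds of $\operatorname{poly}(dR/\alpha)$ parallel evaluations.

Lemma 5 and Thm. 6 are proved in App. A.2. The table compares the two kinds of noise, for fixed $R$ and $\alpha$ and inverse-polynomial score error. Its last row comes from the next section.

| Resource | Gaussian noise | Hashed Gibbs noise |
|---|---|---|
| Score evaluations | $\widetilde\Theta(\sqrt d)$ [2–4] | $O(\log d)$ expected |
| Parallel rounds | $\widetilde\Omega(d^{1/3})$ [5] | $2$ |
| Evaluations after padding to dimension $\widetilde O(d)$ | $\widetilde\Omega(\sqrt d)$ | $1$ |

## 5 Consequences and Limits

### 5.1 One Score Evaluation

The logarithm in Thm. 6 arises because the data must supply its own register. Appending independent dummy coordinates removes this need.

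**Corollary 7 (One Evaluation).** Pad the data to $p\otimes\mathcal N(0,I_{D-d})$, for a suitable $D=O(d\log^3(dR/\alpha))$. Then the guarantees of Thm. 6 hold with a noise family on $\mathbb R^D$ and exactly one score evaluation.

The excess loss of a single least-squares regression thus controls the total variation error of a one-step generator.

### 5.2 One Step with a Posterior Model

Distributional diffusion models learn the denoising posterior with a kernel score [8]. An exact posterior at very large noise would give a sample at once, but small kernel regret does not in general imply closeness in total variation. Hashed noise closes this gap.

**Corollary 8 (One Denoising Step).** Let $d\ge160$, and use Eq. 3 with $F=B=\emptyset$ and uniform $M$. Suppose a posterior model $\hat P(\cdot\mid y,\eta)$ has regret at most $(\alpha/dR)^{C}$ under the matched kernel score, averaged over $\eta$ and $Y\sim m_\eta$. Then, for every $p\in\mathcal P(d,R)$, polynomially many draws from $\hat P(\cdot\mid y,\eta)$ at a single random pair $(y,\eta)$ can be converted in polynomial time into a sample within total variation $\alpha$ of $p$.

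### 5.3 Convex Potentials

The potential in Eq. 3 is not convex. The next theorem shows that this is necessary.

**Theorem 9 (Convex Potentials Need $\sqrt d$ Evaluations).** There is an absolute constant $c>0$ with the following property. Let $D\ge d\ge1/c$ and $\varepsilon\in(0,1/2)$. Take any family of log-concave noise densities on $\mathbb R^D$, and any adaptive sampler making at most
$$\frac{c\,d}{\sqrt{D\log(D/\varepsilon)}}$$
evaluations. Then there are a law $p\in\mathcal P(d,1)$ and an $\varepsilon$-accurate score estimate for $p\otimes\mathcal N(0,I_{D-d})$ on which $\mathrm{TV}(\hat p,p)\ge1/2$.

The proof follows the random-codebook argument of [2], using the concentration theorem of Bobkov and Madiman [12] in place of independence across coordinates. The theorem includes the Gaussian case, so the separation from Thm. 6 holds under a single accuracy convention. The results of this section are proved in App. A.3.

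## 6 Related Work

The closest results are the Gaussian query bounds [2–4], the round lower bound [5], and the $\widetilde O(\sqrt d)$-round sampler of Anari et al. [6]. Chen and Wang [7] compare masked, uniform and Gaussian corruption on random empirical measures and find a polynomial separation. Ours is exponential, and its upper bound holds for the whole class $\mathcal P(d,R)$. The Gibbs framework and the matched scoring rules are from [1], and Prop. 4 is an instance of its formula for Laplace noise.

The discrete tools we use are classical. Isolating and sampling solutions by hashing goes back to [13, 14] and was developed for weighted models in [15]. Sampling by randomly perturbing weights underlies the Gumbel-max method [16]. Combining heavy-tailed reweighting with a sign sketch [17] is the method of precision sampling and of $\ell_1$-samplers for data streams [18–20]. Lemma 5 adapts that method to the subspace weights that a CND potential can realize.

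What is new is the reduction from score estimation to these tools. A learned score is accurate only on average under an unknown marginal, and it reports a gradient rather than a linear measurement. The weight $\Psi$ resolves the first difficulty and the register resolves the second, both within the class of strictly proper potentials.

## 7 Discussion

The $\sqrt d$ cost of score-based sampling depends on the noise. It persists for all convex potentials, and it falls to a logarithm for a suitable family of proper ones. In particular, no polynomial query lower bound based only on inverse-polynomial mean squared accuracy can hold for all Gibbs noises.

Like the bounds they are compared with, our results take an accurate model as given. The exponents are very large. More fundamentally, finding a heavy atom amounts to finding a short vector in a coset of a random lattice, even for Gaussian data. Problems of this kind are believed to be hard [22], so we do not expect small networks to compute these scores. The construction moves the work from the sampler into the model and is not a practical proposal. We leave open whether $O(1)$ evaluations suffice without padding, and whether Thm. 9 extends to Student-$t$ noise.

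## A Appendix

| Symbol | Meaning |
|---|---|
| $Q,\ a,\ \kappa,\ \lambda$ | The prime, and $Q^{-1/2}$, $Q^{-500}$, $\kappa^8$ |
| $F,\ A,\ B,\ n$ | Sampled, active and register coordinates; size of $A$ |
| $\Psi,\ \bar\Psi$ | Hash weight and its average |
| $\pi_y,\ \mu_y,\ Z_y$ | Discretized conditional law, its reweighting, and the total weight |
| $\ell,\ \nu$ | Laplace envelope and the law of the query point |
| $N_0,\ N,\ L$ | Numbers of buckets, of probes, and of sketch rows or attempts |
| $\theta,\ \delta$ | $Q^{-4}$ and $Q^{-1/6}$ |

### A.1 Proofs of Section 3

#### A.1.1 Proof of Proposition 2

A positive definite $G$ is a nonnegative combination of characters. For $\chi(k)=e^{2\pi i\langle\xi,k\rangle/Q}$, Poisson summation gives
$$[\chi](av)=\sum_{z\in\mathbb Z^n}\hat\vartheta(z+\xi/Q)\,e^{2\pi i\langle z+\xi/Q,\,v\rangle}.$$
Since $\hat\vartheta\ge0$, the function $[G]$ is positive definite, and $[G](0)=G(0)$.

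Indicators of subspaces are positive definite, and so are products of positive definite functions. The sine, hash and register terms of Eq. 3 therefore have the form $f(0)-f$ with $f$ real and positive definite. The other terms in Eqs. 3 and 4 are multiples of norms or squared norms of coordinate projections.

Every term is thus even, nonnegative, zero at the origin and CND. The regret is at least that of the term $\lambda\|u\|$, which gives strict propriety.

Next, $\mathcal E_\eta(u)\ge\lambda\|u\|$ everywhere, and $\mathcal E_\eta\le Q^{O(1)}$ on the unit ball. Hence $q_\eta(u)\le\exp(Q^{O(1)}-\lambda\|u\|)$, which gives $\mathbb E\|U\|^2\le Q^{O(1)}$. Finally, $\|\nabla\mathcal E_\eta(u)\|\le Q^{O(1)}(1+\|u\|)$ almost everywhere. This proves the last bound. It also shows that $q_\eta$ is Lipschitz, which justifies Eq. 1. ∎

#### A.1.2 The Joint Law of the Observation and the Grid Point

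Write $u=u^\circ+\omega$, where $u^\circ=(0,ak,u_B)$ and $ak$ is the grid point nearest to $u_A$. Let $q^\circ$ be the law under which $u^\circ$ and $\omega$ are independent, with densities proportional to
$$\Psi(k)\,e^{-\lambda\|u^\circ\|}\qquad\text{and}\qquad\exp\Big(-\frac1\lambda\Big(\|\omega_F\|^2+\sum_{l\in A}\sin^2\frac{\pi\omega_l}a\Big)\Big).$$

**Lemma 10.** For the potential in Eq. 3, we have $\|q_\eta-q^\circ\|_1\le Q^{51}\kappa$ and $\mathbb E_{q^\circ}\|\omega\|\le Q\sqrt\lambda$. Moreover, the law of $(Y,\,k\bmod Q)$ is within $L^1$ distance $2Q^{51}\kappa$ of the measure with density $\nu(y)\mu_y(k)/\bar\Psi$.

*Proof. Step 1: replace the noise.* On $[-a/2,a/2]$ we have $4t^2/a^2\le\sin^2(\pi t/a)\le\pi^2t^2/a^2$. Integrating one coordinate at a time gives
$$\mathbb E_{q^\circ}e^{\|\omega\|^2/(2\lambda)}\le13^d.$$
Jensen's inequality then gives the bound on $\mathbb E_{q^\circ}\|\omega\|$.

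The hash term is $Q$-Lipschitz and equals $n\log Q-\log\Psi(k)$ at $ak$. Therefore $q_\eta\propto e^\Delta q^\circ$, where
$$|\Delta|\le2Q\|\omega\|+2\kappa dQ^{50}\le Q\sqrt\lambda\,(1+\|\omega\|^2/\lambda)+2\kappa dQ^{50}.$$
By Jensen's inequality again, $\mathbb E_{q^\circ}e^{|\Delta|}-1=O(\kappa dQ^{50})$. This proves the bound on $\|q_\eta-q^\circ\|_1$. From now on let $U\sim q^\circ$.

*Step 2: absorb the offset.* We have $Y=X'+U^\circ$, where $X'=X+\omega$ is independent of $U^\circ$. Since $p$ is a mixture of unit Gaussians, the law of $X'$ is within $L^1$ distance $\mathbb E\|\omega\|$ of $p$. Replace it by $p$.

*Step 3: recenter the envelope.* On a period cell of $\Psi$, the envelope changes by a factor of at most $e^{\lambda Q}$. So for every shift $x$,
$$\sum_{k\in\mathbb Z^n}a^n\Psi(k)\int\ell\big(x+(ak,u_B)\big)\,du_B=(1+O(\lambda Q))\,\bar\Psi.\tag{5}$$
Up to a factor $1+O(\lambda Q)$, the density of $(X',U^\circ)$ is therefore $p(x')\,a^n\Psi(k)\,\ell(ak,u_B)/\bar\Psi$.

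Replace $\ell(ak,u_B)$ by $\ell(y_{A\cup B})$. Where $\|x'\|\le\lambda^{-1/2}$, this changes the density by a factor $1+O(\sqrt\lambda)$. The remaining region has mass $O(\lambda Q)$ both before and after the change, by Markov's inequality and Eq. 5. Integrating out $x'_B$ leaves the following density for $(y,k)$:
$$\nu(y)\,a^np(y_A-ak\mid y_F)\,\Psi(k)/\bar\Psi.$$
The conditional density is again a mixture of unit Gaussians. Poisson summation thus gives
$$\sum_{k\in\mathbb Z^n}a^np(y_A-ak\mid y_F)=1+O(ne^{-Q}).\tag{6}$$
Reducing $k$ modulo $Q$ finishes the proof. ∎

#### A.1.3 Proof of Proposition 3

Add the test function
$$g_0=1/\Psi=1-\sum_{j=1}^n(Q^{1-j}-Q^{-j})\mathbf 1_{H_j},$$
for which $\mu_y(g_0)=1$. By splitting its coefficients, write each of $g_0,\dots,g_r$ as $G^1-G^2+iG^3-iG^4$, where every part is positive definite and at most $Q^{50}$ at zero. Assign each part to two register coordinates. Give any unused coordinate the function $0$.

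For $l\in B$,
$$\partial_l\mathcal E_\eta(u)=\lambda u_l/\|u\|+\kappa^2\operatorname{Im}\big([G_l](u_A)e^{i\kappa u_l}\big).$$
Hence $\kappa^{-2}\partial_l\mathcal E_\eta(U)$ is bounded by $2Q^{50}$. It differs from $\operatorname{Im}(G_l(k)e^{i\kappa Y_l})$ by at most
$$\lambda/\kappa^2+Q^{51}\|\omega\|+Q^{50}\kappa|X_l|.$$
Eq. 1 and Lemma 10 now give
$$\int\Big(\Big|m-\frac{\nu Z_y}{\bar\Psi}\Big|+\sum_{l\in B}\Big|\frac{m\,s_l}{\kappa^2}+\frac\nu{\bar\Psi}\operatorname{Im}\big(e^{i\kappa y_l}\mu_y(G_l)\big)\Big|\Big)\,dy\le Q^{-390}.\tag{7}$$

By Markov's inequality, the integrand is at most $Q^{-250}\nu(y)/\bar\Psi$ outside a set of $\nu$-probability $Q^{-139}$. At such points $m\ge\nu/(2\bar\Psi)$, because $Z_y\ge1$, and
$$-s_l(y)/\kappa^2=\operatorname{Im}\big(e^{i\kappa y_l}\mu_y(G_l)/Z_y\big)+O(Q^{-200}).\tag{8}$$
Among these points, those with $\|\hat s-s\|>\kappa^2Q^{-200}$ have $\nu$-probability at most
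$$2\bar\Psi\,\kappa^{-4}Q^{400}\,\mathrm{err}(\eta)\le Q^{2500}\,\mathrm{err}(\eta).$$
At the others, Eq. 8 holds for $\hat s$ as well.

Two coordinates $l,l'$ carrying the same $G$ give a real $2\times2$ system for $\mu_y(G)/Z_y$, with determinant $\sin\kappa(y_l-y_{l'})$. Under $\ell$, the two phases have joint density at most twice the uniform one. So all these determinants exceed $Q^{-110}$ in modulus, except with probability $Q^{-109}$.

Solving the systems gives each $\mu_y(g_j)/Z_y$ to within $O(Q^{-90})$. This includes $1/Z_y$. Since $|g_j|\le Q^{50}$ and $Z_y\le Q^2$, division gives $\mu_y(g_j)$ to within $O(Q^{-36})$. ∎

#### A.1.4 Proof of Proposition 4

Replacing $\lambda\|u\|$ by $\lambda\|u_B\|$ changes the potential by at most $\lambda(\|u_F\|+|u_l|)$. It therefore changes the noise law by $O(\lambda/\kappa)$ in $L^1$. Apply Steps 2 and 3 of Lemma 10 to the coordinates in $F$ and $B$ only. The law of $(Y,X_l)$ is then within $O(Q\kappa^4)$ of the density
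$$p_F(y_F)\,\ell(y_B)\,p(x_l\mid y_F)\,\tfrac\kappa2e^{-\kappa|y_l-x_l|}.$$
Also, $\partial_l\mathcal E_\eta(u)=\kappa\operatorname{sign}(u_l)+O(\lambda)$. By Eq. 1, the functions $m$ and $-ms_l/\kappa$ are within $O(Q\kappa^4)$ in $L^1$ of
$$\tfrac\kappa2p_F\ell\;\mathbb E\big[e^{-\kappa|y_l-X_l|}\mid y_F\big]\qquad\text{and}\qquad\tfrac\kappa2p_F\ell\;\mathbb E\big[\operatorname{sign}(y_l-X_l)\,e^{-\kappa|y_l-X_l|}\mid y_F\big].$$

The query has density at most $Qp_F\ell$. By Markov's inequality, except with probability $Q^{-200}$, both errors are at most $\kappa^2p_F\ell$ at the query point, and $\kappa\,\mathbb E[\,|y_l-X_l|\mid y_F]\le\sqrt\kappa$. In that case $m\ge\kappa p_F\ell/4$ and
$$-s_l/\kappa=2\,\mathbb P(X_l\le y_l\mid y_F)-1+O(\sqrt\kappa).$$
Among these points, $|\hat s_l-s_l|>\kappa Q^{-11}$ has probability at most $4Q^{23}\kappa^{-3}\,\mathrm{err}(\eta)$. ∎

### A.2 Proofs of Section 4

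#### A.2.1 Proof of Lemma 5

Index atoms by $t=z-k$. The map $h(t)=M(z-t)$ is a uniformly random affine bijection. It sends two distinct atoms to a uniformly random pair of distinct points. Fix a set $S$ of atoms. All bounds below are uniform in $S$.

**Weights in a band.** For $v>0$, define
$$\Phi_S(v)=\frac1{1-1/Q}\sum_{t\in S:\ \operatorname{depth}\le n-20}\mu(t)\,\mathbf 1\{v/Q<\mu(t)\le v\}.$$
Write $\Phi$ for this function when $S$ contains all atoms.

For each $t$ with $\pi(t)>0$, exactly one integer $j$ puts $\pi(t)Q^j$ in $(v/Q,v]$. If $0\le j\le n-20$, the atom has that depth with probability $Q^{-j}(1-1/Q)$. Its contribution then has mean $\pi(t)$ and second moment at most $2v\pi(t)$. Otherwise its contribution is zero. For distinct atoms, the mean of the product is at most $(1-Q^{-n})^{-1}$ times the product of the means. Therefore
$$\mathbb E\Phi_S(v)\le\pi(S),\qquad\operatorname{Var}\Phi_S(v)\le2v+2Q^{-n}.\tag{9}$$
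If $v\in[Q^{-10},1]$ and $\pi(t)\in[Q^{-7n/8},Q^{-n/2}]$, then $0\le j\le7n/8\le n-20$. Hence
$$\mathbb E\Phi_S(v)\ge\pi(S)-\delta\qquad\text{for }v\in[Q^{-10},1].\tag{10}$$

**Collisions.** Let
$$\Gamma=\sum_V\ \sum_{t\ne t'\in V}\mu(t)\mu(t'),$$
where $V$ ranges over buckets. Two given atoms share a bucket at depth $j$ with probability at most $Q^{-j}\cdot Q^{-j-20}$. Thus $\mathbb E\Gamma\le nQ^{-20}$.

Call the heaviest atom of $V$ its *label*, and let $\mu^*(V)$ be the weight of that atom. The inner sum in $\Gamma$ is at least $\mu(V)(\mu(V)-\mu^*(V))$, so
$$\sum_V\big(\mu(V)-\mu^*(V)\big)^2\le\Gamma.\tag{11}$$

**Good hashes.** Put $\varrho(dv)=\theta^{-1}\min(1,\theta^2/v^2)\,dv$. Call $h$ *good* if
$$\Gamma\le Q^{-14},\qquad\int|\Phi_S-\mathbb E\Phi_S|\,d\varrho\le1/Q,\qquad\int|\Phi-\mathbb E\Phi|\,d\varrho\le1/Q.$$
By Eq. 9, both integrals have mean $O(\sqrt\theta)=O(Q^{-2})$. So $h$ is good with probability $1-O(1/Q)$. Fix a good $h$.

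**The ideal attempt.** Put $w_i=\mu^*(V_i)/\tau_i$ and $\tilde w_i=\mu(V_i)/\tau_i$. Since $N\le\theta N_0/50$, Eq. 11 gives
$$\mathbb E\|\tilde w-w\|^2\le NQ^2\Gamma/N_0\le Q^{-16}.\tag{12}$$
An *ideal* attempt uses $\sum_i\sigma_{si}w_i$ in place of the measured value of $\sum_i\sigma_{si}\tilde w_i$. These two numbers differ by at most $2Q^{-8}$ in mean absolute value. Because the dither has width $2Q^{-5}$, the real and ideal values of $T_s$ can be coupled to agree except with probability $Q^{-3}$. Over all rows and attempts this costs $L^2Q^{-3}$. It therefore suffices to analyze ideal attempts, which are i.i.d.

Given $w$, with probability at least $1-Q^{-10}$ over the signs,
$$\max_i\Big|\frac1L\sum_s\sigma_{si}\langle\sigma_s,w\rangle-w_i\Big|\le\frac{\|w\|}{100},\qquad\frac{\|w\|^2}4\le\frac1L\sum_s\langle\sigma_s,w\rangle^2\le4\|w\|^2.\tag{13}$$
Indeed, the first bound fails with probability at most $2Ne^{-L/20000}$ by Hoeffding's inequality. The second fails with probability at most $2e^{-L/24}$ by the Johnson–Lindenstrauss bound for random signs [21].

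Under Eq. 13, acceptance forces $\|w\|\le17\theta$. Then $|\hat w_i-w_i|\le\theta/5$ for all $i$, and so
$$w_{\hat\imath}\in I:=[4\theta/5,\,17\theta].$$

**The law of one probe.** For a fixed bucket, $w_i$ has density $\mu^*/((1-1/Q)v^2)$ on $[\mu^*,Q\mu^*)$. An atom of weight above $\theta/(2Q)$ that lies in a bucket must be its label, since otherwise $\Gamma\ge Q^{-10}/4$. Hence
$$\mathbb P(\text{label of }V_i\in S,\ w_i\in dv)\le\frac{\Phi_S(v)}{N_0v^2}\,dv\quad\text{for }v>0,\qquad\text{with equality for }v\ge\theta/2.\tag{14}$$

**Acceptance.** Eqs. 9, 10 and 14, together with goodness, give
$$\mathbb P(2\theta\le w_i\le3\theta)\ge\frac1{7\theta N_0},\qquad\mathbb E\min(w_i,2\theta)^2\le\frac{5\theta}{N_0}.$$
By the second bound and Markov's inequality, $\sum_{i'\ne i}w_{i'}^2<4\theta^2$ with probability at least $39/40$. This event is independent of $w_i$. The events
$$\Big\{2\theta\le w_i\le3\theta,\quad\sum_{i'\ne i}w_{i'}^2<4\theta^2\Big\},\qquad i\le N,$$
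are disjoint, and under Eq. 13 each implies acceptance. An attempt is therefore accepted with probability at least $\frac{39}{40}\cdot\frac1{700}-Q^{-10}\ge\frac1{800}$.

**Selection does not bias the label.** An ideal attempt sees the probes only through $w$. By Eq. 14, there are functions $b_i:I\to[0,1]$, not depending on $S$, such that
$$\mathbb P(\text{accept},\ w_{\hat\imath}\in I,\ \text{selected label}\in S)=\sum_{i=1}^N\int_Ib_i(v)\frac{\Phi_S(v)}{N_0v^2}\,dv.$$
Subtract $\pi(S)$ times the same formula for the set of all atoms. By Eqs. 9 and 10 and goodness, the difference has modulus at most
$$\theta\int_I\frac{|\Phi_S(v)-\pi(S)\Phi(v)|}{v^2}\,dv=O(\delta).$$
Conditional on acceptance, the label thus lies in $S$ with probability $\pi(S)+O(\delta)$. All $L$ attempts fail with probability at most $1/Q$.

**Readout.** The selected label has weight $\mu^*\ge Q^{-5}/2$. By Eq. 11, the adaptive measurement differs from $\mu^*\chi_l(\text{label})$ by at most $\sqrt\Gamma+Q^{-10}\le2Q^{-7}$. Its argument is therefore off by $O(Q^{-2})$, and rounding recovers the label.

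For the nonadaptive readout, put $w_i^f=\mu(\mathbf 1_{V_i}f)/\tau_i$. Then
$$|w_i^f-w_i\,f(\text{label of }V_i)|\le\tilde w_i-w_i.$$
By Eq. 12, $\|\tilde w-w\|\le Q^{-7}$ except with probability $Q^{-2}$. Apply the first bound of Eq. 13 to each of the $n\lceil\log_2Q\rceil$ vectors $w^f$. On acceptance, each statistic is then within $\theta/5$ of $w_{\hat\imath}f(\text{label})$. Since $w_{\hat\imath}\ge4\theta/5$, every digit is read correctly.

All the exceptional events together have probability $O(\delta)$. Hence $\mathbb P(z-k^*\in S)=\pi(S)+O(\delta)$, and the expected number of attempts is at most $800+O(L\delta)$. ∎

#### A.2.2 Proof of Theorem 6

Choose a prime $Q$ between $(C_1dR/\alpha)^{100}$ and twice that number, where $C_1$ is a large absolute constant. Let $\varepsilon=Q^{-1300}$. The standing assumptions of Sec. 3 then hold. The sampler has $O(\log Q)$ stages, each of which is a run of Algorithm 1 or a bisection.

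**The noise family.** A bucket indicator equals $\mathbf 1_{H_j}$ times a combination of $Q^{20}$ characters whose coefficients have total modulus $1$. A binary digit of one coordinate is a combination of $Q$ characters with coefficients of modulus at most $1$. Since $N\le Q^{17}$, every function measured in Algorithm 1 is a test function.

Draw $M$ and all probes and signs at the start of a stage. They determine a *menu* of every parameter $\eta$ that the stage might use, including the readouts for every probe. The menu has at most $L(L+Nn)\le Q^{25}$ entries, and it is independent of $p$ and $y$. The menu of a bisection stage consists of the single potential in Eq. 4.

Let $\varpi$ choose a stage uniformly, and then a uniform entry of its random menu. For each stage, Eq. 2 gives
$$\mathbb E\sum_{\eta\in\text{menu}}\mathrm{err}(\eta)\le Q^{26}\varepsilon^2.\tag{15}$$

**A hashing stage.** Suppose $x_F\sim p_F$, so that $y\sim\nu$. Write $y_A=o+az$ with $o\in[0,a)^n$ and $z\in\mathbb Z^n$. Under $\ell$, the pair $(o,\,z\bmod Q)$ is within total variation $O(\lambda Q)$ of uniform. At that cost we treat it as uniform.

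The vector $\pi(t)=\pi_y(z-t)$ depends only on $(x_F,o)$. It is the reduction modulo $Q$ of the law on the grid $o+a\mathbb Z^n$ that is proportional to $p(\cdot\mid x_F)$. By Eq. 6, a draw from this grid law, averaged over $o$, has density $(1+O(ne^{-Q}))\,p(\cdot\mid x_F)$.

We check the hypothesis of Lemma 5. A unit Gaussian density, periodized with period $\sqrt Q$, is at most $1/2$. So every atom has $\pi(t)\le a^n=Q^{-n/2}$. The box $\|x\|_\infty\le Q^{1/4}/4$ contains at most $Q^{3n/4}$ grid points. The atoms with probability below $Q^{-7n/8}$ therefore have total mass at most $Q^{-n/8}$ plus the grid mass outside this box. By the moment bound, this total has mean at most $Q^{-1/3}$. It is thus at most $\delta$ with probability at least $1-\delta$.

Since $\mathbb EZ_y=\bar\Psi$, we have $Z_y\le Q^2$ except with probability $1/Q$. Prop. 3, Eq. 15 and a union bound show that every measurement on the menu is then accurate to $Q^{-10}$, except with probability $Q^{-70}$. This covers the adaptive choice of readout.

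Apply Lemma 5 with all errors truncated at $Q^{-10}$. The truncation changes the run only on the failure events just bounded. Step 4 of the algorithm undoes the reduction modulo $Q$ unless the grid point lies outside $[-\sqrt Q/2,\sqrt Q/2)^n$, which has probability $O(\delta)$. We conclude that
$$\mathbb E_{x_F\sim p_F}\,\mathrm{TV}\big(\text{output law given }x_F,\ p(\cdot\mid x_F)\big)=O(\delta).\tag{16}$$

**A bisection stage.** Draw $y_B\sim\ell$, a uniform $o\in[0,1/Q)$, and a uniform $t\in(0,1)$. Consider the grid points $o+i/Q$ with $|i|\le Q^{3/2}$. Use the estimates of Prop. 4 to locate the conditional $t$-quantile by binary search, and output the left endpoint of its cell. This takes $O(\log Q)$ evaluations.

By a union bound, the following hold except with probability $O(\delta)$:

- The estimates at all grid points are accurate to $Q^{-10}$.
- The number $t$ is farther than $Q^{-10}$ from every true value of the distribution function on the grid.
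- The quantile lies within the range of the grid.

The output is then an exact conditional draw rounded down to the grid. Because $o$ is uniform, rounding subtracts an independent uniform variable on $[0,1/Q)$. This changes a mixture of unit Gaussians by at most $1/Q$ in total variation. So Eq. 16 holds for this stage too.

**Total error and cost.** Coupling the stages in order gives $\mathrm{TV}(\hat p,p)=O(\delta\log Q)\le\alpha$.

When $d'$ coordinates remain, one evaluation returns at least $d'/48$ measurements. An attempt therefore costs $O(1+L/d')$ evaluations, and a readout costs $O(1)$. Since $d'$ halves at each stage, one attempt per stage costs $O(\log d+L)$ in total. The bisections add $O(\log Q)$.

There are at most $L$ attempts per stage, so every run costs $O(\log^2Q)$. Under exact inputs $x_F\sim p_F$ there are $O(1)$ attempts per stage in expectation. The failure of the coupling adds only $O(\delta\log^3Q)$ to the expected cost, which is therefore $O(\log Q)$. All other computation takes time $Q^{O(1)}$.

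**Two rounds.** If $d\ge176$, run one hashing stage with $|B|=16$, and evaluate its entire menu in the first round. If $d<176$, skip this step. In both cases only a bounded number of coordinates remains.

Draw the offsets and the vectors $y_B$ for their bisection stages in advance. Each such stage has $O(Q^{3/2})$ possible outputs, so together they have only $Q^{O(1)}$ possible queries. Make all of these in the second round, and run the bisections on the stored answers. The error analysis is unchanged. ∎

### A.3 Proofs of Section 5

#### A.3.1 Proof of Corollary 7

Take $Q$ as in App. A.2.2. Let $A$ contain the data coordinates, together with enough dummy coordinates to make $n\ge160$. Let $F=\emptyset$, and let $B$ consist of $24L^2(1+n\lceil\log_2Q\rceil)$ further dummy coordinates. The standing assumptions of Sec. 3 still hold.

With the nonadaptive readout, all $L$ attempts together use $L^2(1+n\lceil\log_2Q\rceil)$ test functions, which are fixed in advance. By Prop. 3, one evaluation measures them all. Eq. 16 gives the accuracy. ∎

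#### A.3.2 Proof of Corollary 8

Take $Q$ and $\varepsilon$ as in App. A.2.2, and suppose the average regret is at most $\varepsilon^2$. Let $f=[\mathbf 1_{H_n}]$, where $H_n=\{0\}$. For a law $P'$ on $\mathbb R^d$, define
$$\rho_{P'}(k)=\int f(y-x-ak)\,P'(dx).$$
Since $f(0)=1$, the quantity $\sup_k|\rho_{P'}(k)-\rho_{P''}(k)|$ is at most the MMD between $P'$ and $P''$ for the kernel $f$. The potential contains the term $\log Q\,(1-f)$. Hence the squared MMD between the model and the true posterior is at most twice the regret.

Draw $y\sim\ell$. For $u=ak'+\omega$, we have $f(u-ak)=\mathbf 1\{k'\equiv k\}\,\vartheta(\omega/a)$. Lemma 10 and Markov's inequality, used as after Eq. 7, give two conclusions outside an event of probability $Q^{-100}$. First, $m\ge\ell/(2\bar\Psi)$ at $y$. Second, the true posterior $P$ satisfies $\sup_k|\rho_P(k)-\mu_y(k)/Z_y|\le Q^{-200}$.

Take $Q^{70}$ draws from the model, and let $\hat\rho$ be the function $\rho$ of their empirical law. It has at most $Q^{70}$ nonzero entries. The empirical law has expected squared MMD at most $Q^{-70}$ from the model. Altogether, except with probability $O(1/Q)$,
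$$\sup_k|\hat\rho(k)-\mu_y(k)/Z_y|\le Q^{-30},\qquad Z_y\le Q^2.$$

Draw $v$ log-uniformly from $[Q^{-8},Q^{-7}]$. Among the $k$ of depth at most $n-20$ with $v/Q<\hat\rho(k)\le v$, select one with probability proportional to $\hat\rho(k)$. Apply Step 4 of Algorithm 1 to it, or output $0$ if there is no candidate.

At most $2Q^9$ atoms have $\mu_y/Z_y\ge Q^{-9}/2$. So with probability $1-O(Q^{-12})$, neither $v$ nor $v/Q$ is within $Q^{-30}$ of any value of $\mu_y/Z_y$. The candidates are then the same as under exact weights, and their weights agree up to a factor $1+O(Q^{-21})$.

In the notation of App. A.2.1, exact weights select an atom of $S$ with probability $\Phi_S(vZ_y)/\Phi(vZ_y)$. Given $y$ and $M$, the variable $vZ_y$ lies in $[Q^{-8},Q^{-5}]$ and has density at most $1/t$ at $t$. By Eq. 9,
$$\mathbb E\int_{Q^{-8}}^{Q^{-5}}|\Phi_S(t)-\mathbb E\Phi_S(t)|\,\frac{dt}t=O(Q^{-2}),$$
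and the same holds for $\Phi$. The hypothesis on $\pi$ holds with probability $1-\delta$, as checked in App. A.2.2. By Eqs. 9 and 10, the selection probability is therefore $\pi(S)+O(\delta)$, except with probability $O(\delta)$. The return from the grid to $p$ is as in the proof of Eq. 16. ∎

#### A.3.3 Proof of Theorem 9

We use the following result [12, Thm. 1.2]. If $W$ has a log-concave density $f$ on $\mathbb R^D$, then for $0\le t\le2\sqrt D$,
$$\mathbb P\big(|\log f(W)-\mathbb E\log f(W)|\ge t\sqrt D\big)\le3e^{-t^2/16}.$$

**The instances.** Let $\nu_0$ be uniform on $[-1,1]^d$, viewed inside $\mathbb R^D$. Let $2c_1$ be the mutual information, in nats, between a uniform variable on $[-1,1]$ and its sum with an independent standard Gaussian. Draw $j$ uniformly from $\{1,\dots,\lfloor c_1d\rfloor\}$ and put $J=2^j$. Let $p_0$ be uniform on i.i.d. codewords $x_1,\dots,x_J\sim\nu_0$.

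With $\varphi$ the standard Gaussian density on $\mathbb R^d$, define
$$\mathcal A=\big\{x:\ \varphi(x-x_i)\ge e^{c_1d}(\nu_0*\varphi)(x)\ \text{for some }i\big\}.$$
By the law of large numbers, $\mathbb E\,p(\mathcal A)\to1$ as $d\to\infty$. By Markov's inequality, a point independent of the codebook lies in $\mathcal A$ with probability at most $(2/e)^{c_1d}$.

This settles the case of no evaluations, using the exact score. Otherwise $\Lambda:=\log(D/\varepsilon)\le c^2D$.

**The score estimate.** Fix $\eta$. Let $g=q_\eta*\mathcal N(0,I_D)$ and $m_0=\nu_0*g$. Both are log-concave. Put
$$\iota(x,y)=\log g(y-x)-\log m_0(y),$$
and let $I_\eta$ be its mean when $x\sim\nu_0$ and $y-x\sim g$ are independent. Apply the cited bound to both terms. With $\Delta=80\sqrt{D\Lambda}\ge100\Lambda$, it gives
$$\mathbb P(|\iota-I_\eta|>\Delta)\le6e^{-100\Lambda}.\tag{17}$$

Let $\Pi$ be the projection onto the ball of radius $r_0=100D/\varepsilon$. Call $\Pi\nabla\log m_0$ the *null answer*. Define $\hat s$ in three cases.

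- If $\log J\ge I_\eta+2\Delta$, return the null answer.
- If $\log J\le I_\eta-2\Delta$, return the true score when $\max_i\iota(x_i,y)\ge I_\eta-\Delta$, and the null answer otherwise.
- In the remaining window, return the true score.

**Accuracy.** Both $s(Y)$ and $\nabla\log g(Y-x)$ are conditional expectations of a standard Gaussian vector. Their second moments are therefore at most $D$, and their fourth moments at most $3D^2$.

In the second case, an error requires the codeword that generated $Y$ to have $\iota<I_\eta-\Delta$. By Eq. 17 and Cauchy–Schwarz, the mean of $\mathrm{err}(\eta)$ over codebooks is $O(r_0^2e^{-50\Lambda})$.

In the first case, $(m,\nabla m)(y)$ is an average of $J$ i.i.d. terms $(g,\nabla g)(y-x_i)$ with mean $(m_0,\nabla m_0)(y)$. Split each term according to whether $\iota(x_i,y)>I_\eta+\Delta$. By Eq. 17 and Cauchy–Schwarz, the terms above the threshold contribute $O(\sqrt D\,e^{-50\Lambda})$ to the expected $L^1$ deviation. By the variance bound, the others contribute at most
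$$\int\Big(J^{-1}e^{I_\eta+\Delta}\,m_0(y)\;\mathbb E_{x\sim\nu_0}\big[g(y-x)\big(1+\|\nabla\log g(y-x)\|^2\big)\big]\Big)^{1/2}dy\le e^{-\Delta/2}\sqrt{1+D}.$$
The vector $m\,\Pi s$ is the projection of $\nabla m$ onto the ball of radius $r_0m$. It follows that
$$m\,\|\Pi s-\Pi\nabla\log m_0\|\le\|\nabla m-\nabla m_0\|+2r_0|m-m_0|.$$
Also, $\mathbb E\|s-\Pi s\|^2\le3D^2/r_0^2$. The mean of $\mathrm{err}(\eta)$ is therefore at most
$$6D^2/r_0^2+O\big(r_0^2\sqrt D\,e^{-50\Lambda}\big).$$

In every case this mean is at most $\varepsilon^2/100$. Averaging over $\varpi$ shows that $\hat s$ is $\varepsilon$-accurate with probability at least $0.99$.

**Few evaluations reveal nothing.** Run the sampler on null answers. Its queries and output are then independent of the instance. At any one of these queries, $\log J$ falls in the window with probability $O(\Delta/d)$.

Since $\mathbb E_{x\sim\nu_0}e^{\iota(x,y)}=1$ for every $y$, the true score is triggered in the second case with probability at most $Je^{-I_\eta+\Delta}\le e^{-\Delta}$. For small $c$, the real run thus equals the null run with probability at least $0.99$.

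Consequently $\mathbb E[p(\mathcal A)-\hat p(\mathcal A)]\ge0.95$, so $\mathrm{TV}(\hat p,p)\ge1/2$ with probability at least $0.9$. Some instance has both this property and an $\varepsilon$-accurate score estimate. ∎
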